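# How Much Is A Change-Point Prior Worth In Non-Stationary Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider piecewise stationary Reinforcement Learning in which the intervals between change-points are i.i.d. and each stationary problem can be solved with polylogarithmic regret. For geometric intervals, random restarts tuned with the prior are known to have regret $\tilde{\mathcal O}(\sqrt{LT})$ over $T$ steps and $L$ segments. We determine how far this can be improved for every interval law. For $A$-armed bandits with a constant gap, we prove a lower bound in terms of the characteristic function of the law, and it applies to algorithms that know the law. We then construct one prior-free, black-box algorithm that matches this bound for all laws, up to logarithmic factors and an unavoidable additive $\sqrt{AT}$. No separation or moment condition is needed. The optimal regret depends on the arithmetic of the law. With $A$ fixed and mean interval $\mu$, a change costs order $\sqrt\mu$ for geometric intervals, order $1$ for equal intervals, and order $\mu^{1/2-1/(2M)}$ for the hardest laws with $M$ atoms. Finally, we show that the prior gains polynomial value if every change is promised to switch the best arm.

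## 1 INTRODUCTION

A Reinforcement Learning (RL) agent whose environment can change must keep checking that its policy is still optimal. In the piecewise stationary form of Non-Stationary RL (NS-RL), the horizon $T$ consists of $L$ segments, and the environment is constant on each. Checks are costly, so the agent has to decide when to make them.

The usual target for this problem is a dynamic regret of $\tilde{\mathcal O}(\sqrt{LT})$. For Piecewise Stationary Multi-Armed Bandits (PS-MABs), it is attained without prior knowledge of the changes by Auer et al. (2019). Suk and Kpotufe (2022) refine it to a sum of square roots of segment lengths. Methods based on change detection attain it when the change-points are well separated, both in bandits (Besson et al., 2022; Huang et al., 2025) and, under reachability conditions, in episodic RL (Gerogiannis et al., 2026). The black-box reduction MASTER (Wei and Luo, 2021) has the same target. None of these guarantees improves when the change-points are predictable.

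Our starting point is the study of Gerogiannis et al. (2024), who model the intervals between change-points as i.i.d. geometric with parameter $\eta$. Their Theorem 2 shows that Random Restarts (RR) of a base algorithm with polylogarithmic regret, tuned with $\eta$, give regret $\tilde{\mathcal O}(\sqrt\eta\,T)$. They use RR as an order optimal, informed baseline for both geometric and evenly spaced change-points. This leaves two questions. What is the best that an informed algorithm can do under a given interval law? How much of that can be achieved without knowing the law?

The closest other works concern different models. Periodic bandits (Oh et al., 2019; Chen et al., 2020) require the rewards or the comparator to repeat, whereas we constrain only the times of the changes. Inspection theory (Barlow et al., 1963) schedules checks for one failure with a known law. Upadhyay et al. (2020) learn polling rates for Poisson changes. To our knowledge, the optimal regret under a general interval law has not been characterized. Our contributions are the following:

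- We define an index $\Psi(p)$ of an interval law $p$ and prove that every algorithm, informed or not, essentially pays $\Psi(p)$ per change.
- We construct a prior-free, black-box algorithm that matches this bound for every $p$, including the dependence on the number of arms. It keeps the $\tilde{\mathcal O}(\sqrt{LT})$ guarantee for arbitrary change-points.
- We show that its additive $\sqrt{AT}$ term is necessary, and that no comparable theorem holds if each change must switch the best arm.
- We evaluate $\Psi$ for several families. The rate of RR cannot be improved for geometric change-points, but it can be improved polynomially, without a prior, for evenly spaced ones.

Several tools are borrowed. Hiding an improvement in a rarely pulled arm goes back to Garivier and Moulines (2011). We use the smoothing argument of Esseen (1966), and level sets of the characteristic function and their dual sets as in Littlewood–Offord theory (Halász, 1977; Nguyen and Vu, 2011). Our algorithm uses exponential weights with capping (Herbster and Warmuth, 2001; Warmuth and Kuzmin, 2008). We prove the versions that we need.

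## 2 PRELIMINARIES

**Notation**: The symbols $c,C$ denote positive absolute constants that may change between occurrences. The notations $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\log T$. For a set of reals, $|\cdot|$ is Lebesgue measure. Throughout, $2\le A\le T$.

### 2.1 Problem Formulation And Definitions

**Definition 1.** A *model* assigns to each policy $\pi\in\Pi$ a distribution of feedback, which includes a reward in $[0,1]$. Let $X_1,X_2,\dots$ be i.i.d. positive integers with law $p$, and set $b_0=0$ and $b_k=X_1+\dots+X_k$. A sequence of models is fixed independently of the $X_k$, and its $k$-th model is in force on the *segment* $(b_{k-1},b_k]$. At step $t$ the agent picks $\pi_t$ and receives an independent draw of feedback from the current model, whose mean reward function is $f_t$. The dynamic regret is
$$\mathrm{Reg_D}(T)=\mathbb E\sum_{t=1}^T\Big(\max_\pi f_t(\pi)-f_t(\pi_t)\Big).$$
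The number of segments is $L=\min\{k:b_k\ge T\}$, and $\bar L=\mathbb E L$.

The agent does not observe the change-points. As in Gerogiannis et al. (2024), no minimum size is imposed on a change, so a change-point need not affect the optimal policy.

**Definition 2.** The *informed regret* $R^*(p)$ is the infimum, over algorithms that know $p$, of the worst-case $\mathrm{Reg_D}(T)$. The worst case is over sequences of $A$-armed Bernoulli models in each of which the best arm leads by at least $1/4$.

**Definition 3.** Let $X\sim p$ and $\varphi(\omega)=\mathbb E e^{i\omega X}$. Let $\mathcal H$ be the set of powers of two in $[16A,\sqrt{AT}]$. For $h\in\mathcal H$, define
$$\Gamma_h(\delta)=\{\omega\in[0,1/h]:|1-\varphi(\omega)|\le\delta\},\qquad \delta_h=\min\{\delta\ge 0:|\Gamma_h(\delta)|\ge A/h^2\}.$$
The *index* of $p$ is
$$\Psi(p)=\mathbb E\min(X,A)+\max_{h\in\mathcal H}h\,\delta_h,$$
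where an empty maximum is zero.

Thus $\delta_h\le2$ is the $A/h$-quantile of $|1-\varphi|$ on $[0,1/h]$. Informally, after one change-point has been located to within $h$ steps, about $h/A$ checks can follow the next $1/\delta_h$ change-points at that precision. These checks cost about $h$ in total, or $h\delta_h$ per change.

### 2.2 The Black-Box Requirement

**Assumption 1.** Every model has a unique optimal policy. The agent has a routine, called a *probe*, that starts from scratch, plays for $m$ steps and outputs a policy. If the model is constant during these steps, the output is optimal with probability at least $1-T^{-2}$.

Any base algorithm $\mathcal B$ with stationary regret bound $R_{\mathcal B}(T)\geq 1$ gives a probe when suboptimal policies lose at least $\gamma$. In $\lceil 8R_{\mathcal B}(T)/\gamma\rceil$ steps, its most played policy is optimal with probability at least $3/4$, by Markov's inequality. By Hoeffding's inequality, a majority vote over $\lceil16\ln T\rceil$ restarts then suffices. Hence $m$ is polylogarithmic when $R_{\mathcal B}(T)$ and $1/\gamma$ are.

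For the bandits of Definition 2, pulling the arms in turn gives $m=\mathcal O(A\log T)$. For general policy sets, $A$ is a tuning parameter, and one may take $A=m$. By padding, we assume that $m$ is a power of two and $m\ge A$.

Some gap condition is necessary for our questions to be meaningful. Without one, $L$ equal segments cost $\Omega(\sqrt{ALT})$ even when the change-points are announced (Huang et al., 2025).

## 3 THEORETICAL ANALYSIS

### 3.1 A Lower Bound For Every Interval Law

**Theorem 1.** *For every law $p$,*
$$R^*(p)\ \ge\ \frac{c\,\bar L\,\Psi(p)}{\log T}-\sqrt{AT}.$$

All proofs are in Appendix B. The environment used for Theorem 1 lets a random number of change-points pass, of order $(\log h)/\delta_h$, before it changes the best arm. This random waiting suppresses the characteristic function of the waiting time at every frequency with $|1-\varphi|\ge\delta_h$. The time of the change then cannot be predicted to within $h$ steps.

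**Remark 1.** The construction repeats a model across some change-points. To make consecutive models distinct, lower all suboptimal means by $T^{-2}$ in the even segments. The two runs can be coupled to agree with probability $1-1/T$, so the regret changes by at most $2$.

### 3.2 A Prior-Free Algorithm That Matches The Bound

We call our algorithm *Fourier Restarts* (FR), and state it in Appendix A. It maintains checkpoints that cut time into windows, and it makes at most two probes in each window. A window is *flagged* if a probe disagrees with the current policy.

For each dyadic window length, FR keeps a probability density on frequencies. After a flag, it shifts this density toward the frequencies that agree with the time elapsed since the previous flag of that length. It then adds checkpoints wherever the cosine transform of the density is large. A cap on the density limits their number.

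**Theorem 2.** *Suppose that Assumption 1 holds. For every law $p$ and every sequence of models, FR satisfies*
$$\mathrm{Reg_D}(T)\le C\,\frac mA\,\log T\,\Big(\bar L\,\Psi(p)+\sqrt{AT}\Big).$$
*For every deterministic placement of the change-points, it also satisfies $\mathrm{Reg_D}(T)\le C\frac mA\log T\sqrt{ALT}$.*

Combining the two theorems with $m=\mathcal O(A\log T)$ gives our main conclusion.

**Corollary 1.** *For the bandits of Definition 2 and every law $p$,*
$$R^*(p)+\sqrt{AT}=\tilde\Theta\big(\bar L\,\Psi(p)+\sqrt{AT}\big).$$
*Moreover, FR has regret at most $C\log^3T\,\big(R^*(p)+\sqrt{AT}\big)$ without knowing $p$.*

The law may depend on $T$, have infinite mean, or produce bursts of consecutive changes.

### 3.3 Where The Prior Still Matters

The next theorem gives two limits on strengthening Corollary 1.

**Theorem 3.** *Let $T$ be sufficiently large, and fix an algorithm that is not given $p$.*

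1. *There is a point mass $p$ with $R^*(p)\le CA\log T$ for which the worst-case regret of the algorithm is at least $c\sqrt{AT}$.*
2. *Let $A=2$, and allow only sequences of models whose best arm switches at every change-point. For each integer $16\le M\le T^{1/3}$, there is a law for which an informed algorithm has regret at most $CM^2\log T$, while the worst-case regret of the given algorithm is at least $c\sqrt{MT}$.*

The first part is essentially the phenomenon found by Garivier and Moulines (2011), and it shows that the additive term is necessary. In the second part, $M\approx T^{1/4}$ gives regret $\tilde{\mathcal O}(\sqrt T)$ with the prior and $\Omega(T^{5/8})$ without it. Corollary 1 therefore relies on the possibility of change-points that leave no visible trace.

## 4 STUDY OF SPECIFIC INTERVAL LAWS

**Proposition 1.** *Let $\mu=\mathbb EX$ and $p_{\max}=\max_xp(x)$.*

1. *For every real $a$, $\Psi(p)\le C\big(A+\sqrt{A\,\mathbb E|X-a|}\big)$.*
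2. *If $A\le1/p_{\max}\le T$, then $\Psi(p)\ge c\sqrt{A/p_{\max}}$.*
3. *If $X$ is always a multiple of $d$, then $\Psi(p)\le CA\mu/d$.*
4. *If $p$ has $M$ atoms and $\mu\ge A$, then $\Psi(p)\le CA(\mu/A)^{1/2-1/(2M)}$.*
5. *Let $q\ge2$ be an integer, $n=Aq^{2M}$ and $T\ge1024\,q^2n$. If $p$ is uniform on $\{n\}\cup\{n+n/q^j:1\le j<M\}$, then $\Psi(p)\ge\frac cM A(\mu/A)^{1/2-1/(2M)}$.*

Table 1 collects the consequences. In each row, FR has regret $\tilde{\mathcal O}(\bar L\Psi+\sqrt{AT})$.

**Table 1: Optimal Regret Per Change.**

| Interval law | Order of $\Psi(p)$ |
|---|---|
| Geometric with mean $\mu\in[A,T]$ | $\sqrt{A\mu}$ |
| Uniform on $\sigma\in[A,T]$ consecutive integers | $\sqrt{A\sigma}$ |
| Constant, equal to $\mu\ge A$ | $A$ |
| Uniform on $\{2n,3n\}$, with $n\ge A$ | $A$ |
| The $M$-atom law of part 5, for fixed $M$ | $A(\mu/A)^{1/2-1/(2M)}$ |

The first row shows that the rate of RR is optimal under its own prior, up to logarithms, even with a constant gap. The third row shows that the evenly spaced change-points used by Gerogiannis et al. (2024) are much easier. For fixed $A$ and $L=\sqrt T$, FR has regret $\tilde{\mathcal O}(\sqrt T)$, whereas the guarantees in Section 1 give $\tilde{\mathcal O}(T^{3/4})$.

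The last two rows show that dispersion does not determine difficulty. For fixed $A$, two interval lengths in the ratio $2:3$ cost a constant per change. Two lengths in the ratio $q:(q+1)$, with $q$ of order $\mu^{1/4}$, are far closer together, yet cost order $\mu^{1/4}$.

## 5 SUMMARY AND OUTLOOK

We characterized the optimal regret of constant-gap PS-MABs under every i.i.d. interval law, up to logarithms and an additive $\sqrt{AT}$. One black-box restarting algorithm attains it for all laws. Within these margins, complete knowledge of the change-point prior gives no advantage.

Our results concern rates. The constants in FR are large and unoptimized, and we make no claim about its performance at short horizons. We have also not determined $R^*(p)$ below $\sqrt{AT}$, or the exact value of the prior under the promise in Theorem 3. Extending the index to dependent intervals is a further open question.

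## APPENDIX A: ALGORITHMIC IMPLEMENTATION

A *slot* is a set of steps $((j-1)m,jm]$. Let $G$ be the largest power of two with $32G\le\sqrt{AT}$. We assume $G\ge m$. Otherwise $\frac mA\sqrt{AT}>T/32$, and any algorithm satisfies Theorem 2.

The *scales* are $g\in\{m,2m,4m,\dots,G\}$. With a scale $g$ we always associate $h=32g$, which belongs to $\mathcal H$.

**Algorithm 1: Fourier Restarts**

**Input**: a probe of length $m$, the parameter $A$, the horizon $T$.

**Initialization**: the checkpoint set $\mathcal C$ consists of the multiples of $2G$. For each scale $g$, $v_g$ is the uniform density on $[0,1/h]$, and $\tau_g$ is undefined.

1. Probe in the first slot, call the output $\hat\pi$, and set $s\leftarrow m$.
2. Let $t$ be the smallest checkpoint greater than $s$. If $t>T$, play $\hat\pi$ until the horizon and stop.
3. Draw a slot uniformly from the *window* $(s,t]$. Probe in that slot and in the last slot of the window, which may coincide. Play $\hat\pi$ in the other slots.
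4. Flag the window if either output differs from $\hat\pi$. Then set $\hat\pi$ to the output of the last slot.
5. If the window is flagged and $t-s>m$, let $g$ be the scale with $g<t-s\le2g$, and do the following.
   - If $\tau_g$ is defined, replace $v_g(\omega)$ by $\min\{h^2/A,\ \lambda\,v_g(\omega)\,e^{\cos(\omega(t-\tau_g))/2}\}$, where $\lambda>0$ makes the integral equal to one.
   - Set $\tau_g\leftarrow t$ and $\psi_g(x)=\int v_g(\omega)\cos(\omega x)\,d\omega$.
   - Add to $\mathcal C$ every multiple $y$ of $g$ with $t<y\le T$ and $\psi_g(y-t)\ge1/4$.
6. Set $s\leftarrow t$ and return to Line 2.

The normalizer $\lambda$ exists because $v_g$ stays positive and the integral varies continuously from $0$ to $h/A>1$ as $\lambda$ grows.

## APPENDIX B: THEORETICAL PROOFS

### B.1 Theory Preliminaries

Let $Q_0$ be the Bernoulli model in which arm $1$ has mean $1/2$ and all other arms have mean $1/4$. For $a\ge2$, let $Q_a$ be obtained by raising arm $a$ to $3/4$.

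In the lower bounds, the reward at step $t$ is $\mathbf 1[U_t\le f_t(\pi_t)]$, for independent uniform variables $U_t$. The agent is deterministic once these variables and its random seed are fixed. We let it play arm $1$ after time $T$.

**Lemma 1.** *Let $1\le N\le h$ be integers. Suppose that the environment uses $Q_0$ for $Y$ steps and then moves to $Q_{a^*}$. Conditionally on the earlier environment, the seed and all $U_t$, suppose that $a^*$ is uniform on $\{2,\dots,A\}$ and independent of $Y$, and that $\Pr(Y\in I)\le\epsilon$ for every set $I$ of $h$ consecutive integers.*

*Then, outside an event of conditional probability at most $N\epsilon/(A-1)$, the following holds. If $Q_{a^*}$ lasts at least $h$ steps, the regret over these $Y+h$ steps is at least $N/4$.*

**Proof**: Measure time from the start of $Q_0$, and consider the run in which $Q_0$ never ends. Let $(s_j,a_j)$ be the time and the arm of its $j$-th pull of an arm other than arm $1$, with $s_j=\infty$ if there is no such pull. These pairs are fixed by the conditioning.

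The exceptional event is that $a_j=a^*$ and $s_j\in(Y,Y+h]$ for some $j\le N$. A union bound gives the stated probability.

Outside this event, the true run agrees with the fixed run through time $\min(s_N,Y+h)$, and it does not pull the raised arm while that arm is raised. If $s_N\le Y+h$, it makes $N$ pulls of mean $1/4$. Otherwise it misses the best arm in all $h$ steps of $(Y,Y+h]$. Either case costs at least $N/4$. ∎

**Lemma 2.** *Let $h\in\mathcal H$ with $\delta_h>0$, and set $r=\log_2h$ and $j=\lceil4/\delta_h\rceil$. Let $J$ be a sum of $r$ independent uniform variables on $\{1,\dots,j\}$, independent of the $X_k$. Then $Y=X_1+\dots+X_J$ satisfies $\Pr(Y\in I)\le3A/h$ for every set $I$ of $h$ consecutive integers.*

**Proof**: The characteristic function of $Y$ is $\varphi_Y=\big(j^{-1}\sum_{k=1}^j\varphi^k\big)^r$. Wherever $|1-\varphi|\ge\delta_h$, summing the geometric series gives
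$$|\varphi_Y|\le\Big(\frac2{j\delta_h}\Big)^r\le2^{-r}=\frac1h.$$
By the minimality of $\delta_h$, the remaining part of $[0,1/h]$ has measure at most $A/h^2$.

The Fejér kernel
$$F(y)=h\int_{-1/h}^{1/h}(1-h|\omega|)e^{i\omega y}\,d\omega=\Big(\frac{\sin(y/2h)}{y/2h}\Big)^2$$
is nonnegative, and it is at least $0.97$ for $|y|\le h/2$. If $y_0$ is the midpoint of $I$, then
$$0.97\Pr(Y\in I)\le\mathbb EF(Y-y_0)\le2h\int_0^{1/h}(1-h\omega)|\varphi_Y(\omega)|\,d\omega\le\frac{2A+1}h.$$
Since $A\ge2$, the claim follows. ∎

### B.2 Proof Of Theorem 1

We treat the two terms of $\Psi$ separately. In both cases we draw the sequence of models at random, independently of the $X_k$. Some fixed sequence then has at least the average regret.

**The term $h\delta_h$.** Fix $h\in\mathcal H$ with $\delta_h>0$. Group consecutive segments into *phases*, whose numbers of segments are independent copies of $J$ from Lemma 2. The phase lengths are then i.i.d. copies of $Y$. Use $Q_0$ in the odd phases. In each even phase use $Q_{a^*}$, with a new uniform $a^*\in\{2,\dots,A\}$. A *cycle* is an odd phase together with the next phase.

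Apply Lemma 1 to a cycle with $N=h/32$ and $\epsilon=3A/h$. The exceptional probability is at most $3A/(32(A-1))\le3/16$. By Lemma 2, the even phase is shorter than $h$ with probability at most $3A/h\le3/16$. Hence, conditionally on the earlier cycles, each cycle has regret at least $h/128$ with probability at least $1/2$.

Let $Z$ be the number of cycles that start by time $T$. Whether a cycle starts by then is determined by the earlier cycles, and all but the last such cycle end within the horizon. Therefore
$$R^*(p)\ge\frac h{128}\Big(\frac{\mathbb EZ}2-1\Big).$$
A cycle contains at most $2rj\le12(\log_2T)/\delta_h$ segments, so $Z\ge L\delta_h/(12\log_2T)$. This gives
$$R^*(p)\ge\frac{\bar L\,h\delta_h}{3072\log_2T}-\frac{\sqrt{AT}}{128}.\tag{1}$$

**The term $\mathbb E\min(X,A)$.** In each segment, give mean $3/4$ to an independent uniformly chosen arm, and mean $1/4$ to the others. Condition on the segment lengths, the earlier models, the seed and all $U_t$. Until it pulls the best arm, the agent follows a fixed sequence of arms. It therefore finds that arm within the first $\lceil A/2\rceil$ steps with probability at most $2/3$. Each of these steps has expected regret at least $1/6$. By Wald's identity,
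$$R^*(p)\ge\frac1{12}\,\mathbb E\sum_{k<L}\min(X_k,A)\ge\frac{\bar L\,\mathbb E\min(X,A)-A}{12}.\tag{2}$$

Averaging (2) with (1) for the best $h$, and using $A\le\sqrt{AT}$, proves the theorem. ∎

### B.3 Proof Of Theorem 2

Fix the models and the segment lengths. Call a slot *clean* if it lies in one segment, and *dirty* otherwise.

Probes start from scratch, and FR ignores all other feedback. We may therefore draw in advance, for each slot, the output that a probe would give there. Call this output the *label* of the slot. With probability at least $1-1/T$, every clean slot is labeled by its optimal policy. We analyze the run in which all incorrect labels of clean slots have been corrected, at an additive cost of $1$ in regret. The labels of dirty slots are arbitrary.

Let $n_g$ be the number of flagged windows with length in $(g,2g]$. We first bound the regret in terms of these counts.

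**Lemma 3.** *For fixed segment lengths,*
$$\mathrm{Reg_D}(T)\le C\frac mA\Big(\sqrt{AT}+\sum_{k<L}\min(X_k,A)+\sum_gh\,\mathbb En_g\Big).$$

**Proof**: The first slot and the steps after the last window cost at most $m+2G\le\sqrt{AT}$. The other slots are of three kinds.

*Probed slots.* For any $x$, the functions $\sqrt{g/2\pi}\,e^{i\omega(x+kg)}$, $k\in\mathbb Z$, are orthonormal on $[0,2\pi/g]$. This interval contains the support of $v_g$. Since $v_g$ is a density bounded by $h^2/A$, Bessel's inequality gives
$$\sum_{k\in\mathbb Z}\psi_g(x+kg)^2\le\frac{2\pi}g\int v_g^2\le\frac{64\pi h}A.$$
Thus a flag at scale $g$ adds at most $1024\pi h/A$ checkpoints. There are at most $T/(2G)+C\sum_gn_gh/A$ windows, and the probes in each cost at most $2m$. Since $G>\sqrt{AT}/64$, this is within the claimed bound.

*Dirty slots.* Let there be $D$ of them, and choose a segment boundary inside each, say $\beta_1<\dots<\beta_D$. Then $\beta_{j+2}-\beta_j>m\ge A$. The segments between these two boundaries therefore contribute at least $A$ to $\sum_{k<L}\min(X_k,A)$. Taking $j=1,3,5,\dots$ gives
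$$D\le2+\frac2A\sum_{k<L}\min(X_k,A).$$
Each dirty slot costs at most $m$.

*Clean, unprobed slots.* Such a slot has zero regret unless its label differs from $\hat\pi$. Condition on all labels and on the run before a window of length $w>m$. If $z$ slots of the window have a label different from $\hat\pi$, then Line 3 leads to a flag with probability at least $zm/w$. Hence $zm\le w\Pr(\text{flag})$. Summing over windows bounds the expected cost by $\sum_g2g\,\mathbb En_g$. ∎

Now fix a scale $g$ and any density $v^*$ on $[0,1/h]$ with $v^*\le h^2/A$. Define
$$\psi^*(x)=\int v^*(\omega)\cos(\omega x)\,d\omega,\qquad\ell(x)=1-\psi^*(x).$$
Both $\psi^*$ and $\psi_g$ are $(1/h)$-Lipschitz. Since $1-\cos z=|1-e^{iz}|^2/2$, we also have
$$\ell(x-y)\le2\ell(x)+2\ell(y).\tag{3}$$

Define *anchors*, starting from $\alpha_0=0$. If $\ell(b_k-\alpha_{k-1})>1/32$, set $\alpha_k=b_k$ and call $k$ a *reset*. Otherwise set $\alpha_k=\alpha_{k-1}$. In both cases $\ell(b_k-\alpha_k)\le1/32$. Let $K$ be the number of resets with $k<L$.

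**Lemma 4.** *On every run, $n_g\le1+8\ln T+8K$.*

**Proof**: Consider consecutive flagged windows $(s,t]$ and $(s',t']$ of scale $g$, and put $x=t'-t$. The update at $t'$ uses this $x$. We compare $\psi^*(x)$ with the value $\psi_g(x)$ before that update.

*Step 1: $\psi_g(x)$ is small.* Let $y$ be the largest multiple of $g$ below $t'$. Then $y\ge t'-g>s'\ge t$. As $y$ lies strictly inside a window, it was not made a checkpoint at time $t$. So $\psi_g(y-t)<1/4$, and
$$\psi_g(x)\le\frac14+\frac gh=\frac9{32}.\tag{4}$$

*Step 2: $\psi^*(x)$ is usually large.* The policy $\hat\pi$ used in $(s,t]$ is the label of the slot $(s-m,s]$. A flag therefore implies that $(s-m,t]$ does not lie in one segment. The first boundary $b_k>s-m$ thus satisfies $0<t-b_k<3g$. Define $b_{k'}\ge b_k$ in the same way for $(s',t']$. Then $|x-(b_{k'}-b_k)|<3g$.

If $(k,k']$ contains no reset, then $\alpha_k=\alpha_{k'}$, and (3) gives $\ell(b_{k'}-b_k)\le4/32$. Hence
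$$\psi^*(x)\ge1-\frac4{32}-\frac{3g}h=\frac{25}{32}.\tag{5}$$
The ranges $(k,k']$ of different consecutive pairs are disjoint, so (5) fails for at most $K$ updates.

*Step 3: a potential argument.* Write $v$ and $v'$ for the density before and after the update. Put
$$W=\int v(\omega)\,e^{\cos(\omega x)/2}\,d\omega,\qquad \tilde v(\omega)=v(\omega)\,e^{\cos(\omega x)/2}/W.$$
Hoeffding's lemma gives $\ln W\le\psi_g(x)/2+1/8$.

We can write $\ln(v'/\tilde v)=\kappa-u$, where $\kappa$ is a constant and $u\ge0$ vanishes unless $v'=h^2/A$. Wherever $u>0$ we have $v^*\le v'$. Therefore
$$\int v^*\ln\frac{v'}{\tilde v}=\kappa-\int v^*u\ \ge\ \kappa-\int v'u=\int v'\ln\frac{v'}{\tilde v}\ \ge\ 0.$$
It follows that the update changes the potential $\int v^*\ln v_g$ by at least
$$\frac{\psi^*(x)-\psi_g(x)}2-\frac18.$$
By (4), this is at least $1/8$ when (5) holds, and it is always at least $1/8-1$.

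The potential starts at $\ln h$ and never exceeds $\ln(h^2/A)$. Hence $(n_g-1)/8-K\le\ln(h/A)\le\ln T$. ∎

It remains to choose $v^*$ for each of the two claims.

**Random change-points.** Let $v^*$ be uniform on $\Gamma_h(\delta_h)$, so that $v^*\le h^2/A$. For every real $z$,
$$\mathbb E\,\ell(z+X)-\ell(z)=\int v^*(\omega)\,\mathrm{Re}\big[e^{i\omega z}(1-\varphi(\omega))\big]\,d\omega\le\delta_h.$$
Put $V_k=\ell(b_k-\alpha_k)\ge0$. By the definition of the anchors,
$$V_k+\tfrac1{32}\mathbf 1[k\text{ is a reset}]\le\ell(b_{k-1}-\alpha_{k-1}+X_k).$$
Given $X_1,\dots,X_{k-1}$, the right side has expectation at most $V_{k-1}+\delta_h$. The event $\{k\le L\}$ is determined by the same variables. Multiplying by its indicator and summing over $k$ gives
$$\mathbb EK\le32\,\delta_h\bar L.$$

Lemma 4 now gives $h\,\mathbb En_g\le C(h\log T+\bar Lh\delta_h)$. There are at most $\log_2T$ scales, and $\sum_gh\le2\sqrt{AT}$. Wald's identity bounds the expectation of the middle term in Lemma 3 by $\bar L\,\mathbb E\min(X,A)$. The first claim follows.

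**Deterministic change-points.** Let $v^*$ be uniform on $[0,A/h^2]$. Then $\ell(x)\le(Ax/h^2)^2/2$, so each reset occurs more than $h^2/(4A)$ steps after the preceding anchor. Consequently,
$$K\le\sum_{k<L}\min\Big(1,\frac{4AX_k}{h^2}\Big)\le\frac2h\sum_{k<L}\sqrt{AX_k}\le\frac{2\sqrt{ALT}}h.$$
Also, $\min(X_k,A)\le\sqrt{AX_k}$. Lemmas 3 and 4 give the second claim. ∎

### B.4 Proof Of Theorem 3

**Part 1.** Draw $Y$ uniformly from the integers in $(T/4,T/2]$, and let $p$ be the point mass at $Y$. An informed agent probes at the start of each of the at most four segments, so $R^*(p)\le4m+1\le CA\log T$.

Against the given algorithm, use $Q_0$ on the first segment and a uniformly chosen $Q_{a^*}$ afterwards. Apply Lemma 1 with $N=h=\lfloor\sqrt{AT}/8\rfloor$ and $\epsilon=8h/T$. The exceptional probability is at most $16h^2/(AT)\le1/4$, and $Y+h\le T$. The average regret is thus at least $3h/16$, and some choice of $Y$ and $a^*$ attains this.

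**Part 2.** Let $m=\mathcal O(\log T)$ be the probe length for two arms, and let $n$ be the smallest multiple of $m$ with $n\ge2T/M$. For large $T$ we have $n\le3T/M$. Draw $a_1,\dots,a_M$ independently and uniformly from the multiples of $m$ in $(n,2n]$. Set $X_k=a_{I_k}$, where the $I_k$ are i.i.d. uniform on $\{1,\dots,M\}$. Given the $a_j$, this defines an interval law, and $L\le M$.

An informed agent probes in the first slot. It then probes in each slot that starts $a_j$ steps after the latest boundary it has found, counting $b_0=0$ as found. Every change occurs at the start of such a probe, and is revealed because the best arm switches. The regret is at most $m(1+ML)+1\le CM^2\log T$.

Against the given algorithm, alternate $Q_0$ and $Q_2$. The first $\lfloor T/(4n)\rfloor\ge M/24$ pairs of segments lie within the horizon, and they contain at most $M/4$ segments. So the index $I_k$ of the first segment of each pair is new with probability at least $1/2$. In that case, conditionally on the indices and the earlier lengths, $X_k$ is uniform on the $n/m$ possible values.

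Apply Lemma 1 with $N=h=\lfloor\sqrt n/2\rfloor$, which is at least $m$ for large $T$, and with $\epsilon=2h/n$. The exceptional probability is at most $1/2$. Each pair therefore has expected regret at least $h/16$. The total is at least $cM\sqrt n\ge c\sqrt{MT}$, and some choice of the $a_j$ attains this average. ∎

### B.5 Proof Of Proposition 1

The upper bounds use one observation. Suppose that $E\subseteq[0,1/h]$ has measure at least $A/h^2$, and that $|1-\varphi(\omega-\omega')|\le\delta$ for all $\omega,\omega'\in E$. By continuity, $E-\inf E\subseteq\Gamma_h(\delta)$, and so $\delta_h\le\delta$.

**Part 1.** Put $\sigma=\mathbb E|X-a|$, so that $|1-\varphi(\omega)|\le|1-e^{i\omega a}|+|\omega|\sigma$. For an integer $1\le k\le h/A$, split $[0,kA/h^2]$ according to which of $k$ equal arcs of the circle contains $e^{i\omega a}$. Applying the observation to the largest part gives
$$\delta_h\le\frac{2\pi}k+\frac{kA\sigma}{h^2}.$$
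If $h<\sqrt{A\sigma}$, use $\delta_h\le2$. Otherwise take $k=\lfloor h/\max(A,\sqrt{A\sigma})\rfloor$. In both cases $h\delta_h\le C(A+\sqrt{A\sigma})$.

**Part 2.** By Parseval's identity, $\int_0^\pi|\varphi|^2\le\pi p_{\max}$. Hence $|\Gamma_h(1/2)|\le4\pi p_{\max}$, and $\delta_h>1/2$ whenever $h\le h_0:=\frac14\sqrt{A/p_{\max}}$.

If $h_0\ge32A$, then $\mathcal H$ has an element in $(h_0/2,h_0]$, and $\Psi(p)\ge h_0/4$. Otherwise we use $\Pr(X\le A/2)\le1/2$, which gives $\mathbb E\min(X,A)\ge A/4\ge h_0/128$.

**Part 3.** Here $|1-\varphi(\omega)|\le(\mu/d)\,|1-e^{i\omega d}|$. Split $[0,1/h]$ according to which of $\lfloor h/A\rfloor$ equal arcs contains $e^{i\omega d}$. The observation gives $h\delta_h\le4\pi A\mu/d$.

**Part 4.** Let the atoms be $a_j$, with probabilities $p_j$, and let $\theta_j(\omega)\in[0,2\pi)$ be $\omega a_j$ modulo $2\pi$. Take $k=\lfloor(h/A)^{1/(M+1)}\rfloor$. First split $[0,1/h]$ according to which of $k$ equal subintervals of $[0,2\pi)$ contains each $\theta_j$. On each part, $\sum_jp_j\theta_j$ lies in an interval of length $2\pi/k$. Split again according to $k$ equal pieces of that interval. There are at most $k^{M+1}\le h/A$ parts.

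For $\omega,\omega'$ in one part, the differences $\vartheta_j=\theta_j(\omega)-\theta_j(\omega')$ satisfy $|\vartheta_j|\le2\pi/k$ and $|\sum_jp_j\vartheta_j|\le2\pi/k^2$. By Taylor's theorem,
$$|1-\varphi(\omega-\omega')|\le\Big|\sum_jp_j\vartheta_j\Big|+\frac12\sum_jp_j\vartheta_j^2\le\frac C{k^2}.$$
Thus $\delta_h\le C(A/h)^{2/(M+1)}$. In addition, $|1-\varphi(\omega)|\le\mu\omega$ gives $\delta_h\le A\mu/h^2$. With $y=h/A$,
$$h\delta_h\le CA\min\Big\{y^{\frac{M-1}{M+1}},\ \frac{\mu/A}y\Big\}\le CA(\mu/A)^{\frac{M-1}{2M}}.$$

**Part 5.** Let $h$ be the power of two in $[16Aq^{M+1},32Aq^{M+1})$. The condition on $T$ ensures that $h\in\mathcal H$. Put $\delta=2^{-11}/(Mq^2)$, and let $\omega\in\Gamma_h(\delta)$.

Since $\mathbb E|1-e^{i\omega X}|^2=2(1-\mathrm{Re}\,\varphi(\omega))\le2\delta$, each atom $a$ satisfies $|1-e^{i\omega a}|\le\sqrt{2M\delta}$. Comparing each atom with the atom $n$ gives
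$$|1-e^{iz_j}|\le\frac1{2q},\qquad z_j:=\frac{\omega n}{q^j},\quad0\le j<M.$$
For $z\in[0,1]$ we have $|1-e^{iz}|\ge z/2$. So $z_j\le1$ implies $z_j\le1/q$, which in turn implies $z_{j-1}\le1$ when $j\ge1$. Since $z_{M-1}\le Aq^{M+1}/h\le1$, induction gives $\omega n\le1/q$.

All atoms lie in $[n,2n]$, so $\omega a\le1$ for each of them, and $\delta\ge\mathrm{Im}\,\varphi(\omega)\ge\omega n/2$. Therefore
$$|\Gamma_h(\delta)|\le\frac{2\delta}n\le\frac1{1024\,nq^2}<\frac A{h^2}.$$
It follows that $\delta_h>\delta$ and $\Psi(p)\ge h\delta\ge cAq^{M-1}/M$. Finally, $\mu/A\le2q^{2M}$, which gives the claim. ∎
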